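# Distance Estimation Protocols for Minor-Free Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

Alice and Bob hold two points of a metric space and must decide whether their distance is at most $r$ or more than $(1+\varepsilon)r$. Andoni and Krauthgamer showed that a sketch for this problem needs about $\log(1/\varepsilon)$ bits on a path and about $1/\varepsilon$ bits on a tree. They asked how the structure of a metric determines its communication complexity. We answer this question for weighted graphs that exclude a fixed minor, up to logarithmic factors and constants that depend on the minor.

First, we characterize the one-way complexity of *each individual* such metric. It is the Littlestone dimension of the distance threshold, up to a factor $O(\log(1/\varepsilon))$ and a polynomially small shift of the two thresholds. Unweighted graphs need no shift.

Second, we classify all proper minor-closed families. Each has an explicit integer $a$ such that its worst-case sketching and one-way complexities are both $\varepsilon^{-a}$, up to polylogarithmic factors. The exponent is $2$ for planar graphs, $t$ for treewidth $t$, and $h-2$ for $K_h$-minor-free graphs.

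Finally, with interaction every proper minor-closed family that contains all trees has complexity $\Theta(\log(1/\varepsilon))$.

## 1 Introduction

Which metric spaces allow distances to be estimated with little communication? Andoni and Krauthgamer [AK08] took up this question from [McG06, Question #5], and proposed communication as a measure of how complicated a metric is. For approximation $1+\varepsilon$ they identified three rates: roughly $\log(1/\varepsilon)$ for paths, roughly $1/\varepsilon$ for trees, and the known $1/\varepsilon^2$ for $L_1$ [KOR00, Woo04]. One of their aims was to relate such rates to metric and topological structure.

Later general results concern constant approximation, where sketching is equivalent to embedding into $\ell_p$, $p<1$, for norms [AKR18], and this equivalence fails for general metrics when $p>1/2$ [KN19]. Constant approximation cannot tell a path from a tree, or either of them from a planar graph. We return to the finer question.

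**Question:** *What property of a graph metric determines the cost of estimating its distances within $1+\varepsilon$?*

With arbitrary edge lengths, a graph can approximate any metric on any of its minors. The natural families to study are therefore minor-closed. The family of all graphs supports every finite metric and has unbounded complexity [AK08]. We treat every other minor-closed family.

### 1.1 Our Results

**A single metric.** The lower bound for trees in [AK08] comes from a binary tree of distance tests, in which each answer selects the next test. The largest depth of such a tree is known in learning theory as the Littlestone dimension. We prove that in a metric excluding a fixed minor, this is the only obstruction to one-way protocols, up to a logarithmic factor and a small shift of the thresholds (Theorem 2.1). Some structural assumption is necessary, since general functions can have Littlestone dimension 2 and unbounded one-way complexity [FX15].

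**A family of graphs.** We define an integer *rank* for every proper minor-closed family. In a family of rank $a$, sketches of $O(\varepsilon^{-a}\log^4(1/\varepsilon))$ bits suffice. If $a\ge1$, even one-way protocols need $\Omega(\varepsilon^{-a})$ bits (Theorem 3.1). Thus every nonnegative integer occurs as an exponent, and no other number does. Planar metrics have the same exponent as $L_1$, and graphs of treewidth 3 are already harder.

**Interaction.** Two-way protocols need only $O(\log(1/\varepsilon))$ bits for any fixed excluded minor. This is tight for every family of positive rank (Theorem 5.1).

| Family, with arbitrary edge lengths | Sketching and one-way | Source |
|---|---|---|
| paths | $\tilde\Theta(\log(1/\varepsilon))$ | [AK08] |
| trees | $\tilde\Theta(\varepsilon^{-1})$ | [AK08] |
| bounded pathwidth | $O(\log^2(1/\varepsilon))$ | here |
| outerplanar | $\tilde\Theta(\varepsilon^{-1})$ | here |
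| planar, or any fixed surface | $\tilde\Theta(\varepsilon^{-2})$ | here |
| treewidth at most $t$, $t\ge1$ | $\tilde\Theta(\varepsilon^{-t})$ | here |
| $K_h$-minor-free, $h\ge3$ | $\tilde\Theta(\varepsilon^{-(h-2)})$ | here |

Table 1: Worst-case complexity for approximation $1+\varepsilon$. Constants depend on the family.

### 1.2 Earlier Work and Techniques

**Upper bounds.** Esperet, Harms and Kupavskii [EHK22] sketch small distances in unweighted graphs using weak coloring numbers. Their method, combined with the bounds of [HOQ+17] and the partitions of [KPR93], gives $\tilde O(\varepsilon^{-3})$ bits for planar graphs and $\tilde O(\varepsilon^{-(h-1)})$ bits for $K_h$-minor-free graphs. Tree covers [CCL+23, CCL+24] also give sketches whose size is independent of the number of points.

Hodor, La, Micek and Rambaud [HLMR25, HLMR26] determine the weak coloring numbers and related parameters of every proper minor-closed family, within a factor linear in the radius. Our rank is a reindexing of their rooted 2-treedepth hierarchy, and Section 4.1 adapts their induction on rich models. For families containing all planar graphs, that induction loses a factor $1/\varepsilon$. Section 4.2 removes this loss by a randomized recursion on the height of a shortest-path tree.

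**Lower bounds.** That Littlestone dimension bounds one-way communication from below is known [Zha11, FX15]. Our hard graphs modify the recursive construction of Grohe et al. [GKR+18] so that shortest paths carry the information. Related graphs were used to build long ladders in [Sok21, BP24].

**The protocol for a single metric.** This protocol uses Littlestone's prediction rule [Lit88], the ordered partitions of Bourneuf and Pilipczuk [BP24], and the bounded VC dimension of balls [CEV07, BT15, LW24]. Alice could describe her point to Bob by listing the mistakes of Littlestone's learner, but naming a mistake in an $n$-point metric costs $\log n$ bits. We let her send short descriptions that Bob can only partly decode. We then show that the first one he cannot decode tells him how to answer.

### 1.3 Preliminaries

Graphs are finite and logarithms are binary. A *weighted graph* $G$ is connected and has positive edge lengths, and $d$ is its shortest-path metric. The problem $\mathrm{DE}_{G,r,1+\varepsilon}$ is to accept when $d(x,y)\le r$ and reject when $d(x,y)>(1+\varepsilon)r$. Protocols may depend on $G$, use public coins, and must be correct with probability $2/3$. In a *one-way* protocol, Alice sends one message to Bob. In a *sketching* protocol, each of them sends one message to a referee. A *two-way* protocol is unrestricted.

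A vertex set is *connected* if it is nonempty and induces a connected subgraph. We write $N(A)$ for the set of vertices outside $A$ with a neighbor in $A$.

## 2 The Complexity of a Single Metric

Let $s\le t$ and $V\subseteq V(G)$. Define $L_{s,t}(V)$ to be the largest $\ell$ for which there are points $x_v\in V$, for $v\in\{0,1\}^\ell$, and $y_w\in V(G)$, for $w\in\{0,1\}^{<\ell}$, such that

$$d(x_v,y_w)\le s\ \text{ if $w0$ is a prefix of $v$},\qquad d(x_v,y_w)>t\ \text{ if $w1$ is a prefix of $v$}.$$

Set $L_{s,t}(\emptyset)=-1$ and $L_{s,t}(G)=L_{s,t}(V(G))$. For $s=t$, this is the Littlestone dimension of the balls of radius $s$.

**Theorem 2.1.** *Let $G$ be a weighted $K_h$-minor-free graph, $h\ge3$. Let $r>0$, $0<\varepsilon\le1$ and $0<\delta\le\varepsilon/2$. The one-way complexity $R$ of $\mathrm{DE}_{G,r,1+\varepsilon}$ satisfies*

$$\Omega\big(L_{r,\,(1+\varepsilon)r}(G)\big)\ \le\ R\ \le\ O_h\Big(\big(1+L_{(1+\delta)r,\,(1+\varepsilon-\delta)r}(G)\big)\log\tfrac1\delta\Big).$$

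*In particular, if $G$ is unweighted and $r\ge1$ is an integer, the one-way complexity of deciding $d(x,y)\le r$ lies between $\Omega(L)$ and $O_h((1+L)\log 2r)$, where $L=L_{r,r}(G)$.*

The second statement is the case $\varepsilon=1/(2r)$, $\delta=\varepsilon/2$ of the first. The proof uses two known lemmas.

Suppose $V(G)$ is partitioned, and the parts are linearly ordered by $\preceq$. For a part $X$, let $W_\tau(X)$ be the set of parts $Z$ that can be reached from $X$ by a path of length at most $\tau$ using only parts $\succeq Z$. For a vertex $x\in X$, write $W_\tau(x)=W_\tau(X)$. The following result builds on [CCL+24, Fil24].

**Lemma 2.2** ([BP24, Theorem 1.7]). *For every weighted $K_h$-minor-free graph and $\rho>0$, there is an ordered partition whose parts induce subgraphs of diameter at most $\rho$, such that $|W_\tau(X)|=O_h((\tau/\rho)^h)$ for all parts $X$ and all $\tau>\rho$.*

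**Lemma 2.3** (cf. [CEV07, BT15, LW24]). *Let $G$ be a weighted $K_h$-minor-free graph, $h\ge3$. Fix vertices $z_1,\dots,z_m$ and numbers $t_1,\dots,t_m$. As $x$ varies, the set $\{j:d(x,z_j)\le t_j\}$ takes at most $(m+1)^{h-1}$ values.*

*Proof.* Choose $T>\max_j t_j$ and attach a new leaf $p_j$ to $z_j$ by an edge of length $T-t_j$. The graph remains $K_h$-minor-free, and the sets in question are traces of balls of radius $T$ on the new leaves. By the Sauer–Shelah lemma, it suffices to show that no $h$ of these leaves are shattered.

Suppose $h$ leaves are shattered. Their Voronoi cells, with ties broken by index, are connected. For two of them, $p_i$ and $p_j$, pick $x$ whose ball contains exactly these two of the $h$ leaves. Let $p_l$ be any of the others. A vertex $u$ on a shortest path from $x$ to $p_i$ satisfies $d(u,p_i)\le T-d(x,u)<d(u,p_l)$, and similarly for $p_j$. So a walk from $p_i$ to $p_j$ stays inside their two cells, and these cells are adjacent. The cells form a $K_h$ minor, a contradiction. $\square$

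*Proof of Theorem 2.1.* **Lower bound.** Take points $x_v,y_w$ witnessing $\ell=L_{r,(1+\varepsilon)r}(G)$, and give Alice $x_v$ for a uniform $v$. From her message, the coins and $v_1\cdots v_{i-1}$, one can predict $v_i$ with probability $2/3$ by running Bob on $y_{v_1\cdots v_{i-1}}$. By Fano's inequality and the chain rule, the message carries $\Omega(\ell)$ bits of information about $v$.

**States.** For the upper bound, scale so that $r=1$. Put $s=1+\delta$, $t=1+\varepsilon-\delta$ and $L=L_{s,t}$. Apply Lemma 2.2 with $\rho=\delta/4$, and fix a representative vertex in each part. We use three facts.

1. If $d(x,y)\le2$, let $Z^*$ be the least part met by a shortest $x$–$y$ path, and let $z^*$ be its representative. Then $Z^*\in W_2(x)\cap W_2(y)$ and $d(x,z^*)+d(z^*,y)\le d(x,y)+2\rho$.
2. If $Z\preceq Z'$ both lie in $W_2(x)$, then $Z\in W_5(Z')$.
3. If $Z\in W_5(Z')$ and $Z'\in W_2(y)$, then $Z\in W_8(y)$.

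The first is immediate. The other two follow by joining two paths inside a part.

The *landmarks* of a part $Z$ are the representatives of the parts in $W_5(Z)$. The *profile* $\pi_Z(x)$ records, for each landmark $z$, the number $\min\{d(x,z),3\}$ rounded up to a multiple of $\rho$. By Lemmas 2.2 and 2.3, a profile can be described in $O_h(\log(1/\delta))$ bits to anyone who knows $Z$.

Let $Z_1\prec\dots\prec Z_n$ be the members of $W_2(x)$, where $x$ is Alice's input. Her $i$th *state* is $(Z_i,\pi_{Z_i}(x))$. It determines the set

$$E_i=\{x' : Z_i\in W_2(x'),\ \pi_{Z_i}(x')=\pi_{Z_i}(x)\},$$

which contains $x$. Call $i$ *visible* if $Z_i\in W_8(y)$, where $y$ is Bob's input. We claim that for every invisible $i$:

- (a) If $d(x,y)\le2$, then $Z^*\prec Z_i$.
- (b) If $d(x,y)\le1$, then $d(x',y)\le s$ for all $x'\in E_i$. If $d(x,y)>1+\varepsilon$, then $d(x',y)>t$ for all $x'\in E_i$.

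For (a), if $Z_i\preceq Z^*$ then facts 2 and 3 make $i$ visible. For (b), let $x_1,x_2\in E_i$ with $d(x_1,y)\le2$. The argument for (a) applies to $x_1$, so by fact 2 the vertex $z^*$ for the pair $x_1,y$ is a landmark of $Z_i$. The two profiles agree and $d(x_1,z^*)\le2+\rho$. Hence $d(x_2,y)\le d(x_1,y)+3\rho$. Taking $(x_1,x_2)=(x,x')$ proves the first half of (b). Taking $(x_1,x_2)=(x',x)$ proves the contrapositive of the second half.

**Alice's message.** Alice starts with $V_0=V(G)$ and scans $i=1,\dots,n$. If $L(V_{i-1}\cap E_i)<L(V_{i-1})$, she *marks* $i$ and sets $V_i=V_{i-1}\cap E_i$. Otherwise she sets $V_i=V_{i-1}$. Every $V_i$ contains $x$, so she marks at most $L(G)$ indices.

She transmits every marked index, every index immediately preceding a marked one, and the index $n$. For each, she sends $i$, whether it is marked, a public hash of $Z_i$, and the description of $\pi_{Z_i}(x)$. Hashes of $O_h(\log(1/\delta))$ bits are injective on $W_2(x)\cup W_8(y)$ with probability $0.9$, and we assume this event. The message has the claimed length. Bob learns which transmitted indices are visible, and recovers their states.

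**Bob's decision.** Let $j$ be the first index that is both marked and invisible, or $j=n+1$ if there is none. By (a), if $d(x,y)\le1$ then $Z^*$ is among $Z_1,\dots,Z_{j-1}$. So if $j=1$, Bob correctly rejects. Otherwise the index $j-1$ was transmitted, and there are two cases.

Suppose $j-1$ is visible. Bob accepts if, for some landmark $z$ of $Z_{j-1}$, the profile entry plus $d(z,y)$ is at most $1+\varepsilon$. By the triangle inequality he never accepts a far pair. For a close pair, $z^*$ is such a landmark by fact 2, and its sum is at most $1+3\rho$.

Suppose $j-1$ is invisible. Then it is unmarked, so $V=V_{j-1}$ satisfies $L(V\cap E_{j-1})=L(V)$. Bob knows $V$, because all marked indices below $j$ are visible. He forms

$$V^-=\{x'\in V:d(x',y)\le s\},\qquad V^+=\{x'\in V:d(x',y)>t\},$$

and accepts if and only if $L(V^-)=L(V)$. By (b), a close pair has $L(V^-)=L(V)$ and a far pair has $L(V^+)=L(V)$. These equalities cannot both hold, since placing $y$ above the two witnessing trees would give depth $L(V)+1$. So Bob is correct. $\square$

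## 3 The Complexity of a Graph Family

For a nonempty graph $X$, define rooted graphs $X^{(m)}$ as follows. The graph $X^{(0)}$ is a single vertex. In $X^{(m+1)}$, the root is adjacent to all vertices of a copy of $X$, and each vertex of that copy is the root of its own copy of $X^{(m)}$. We call $X^{(1)}$ the *cone* over $X$.

Let $\mathcal T_0$ be the family of edgeless graphs. Let $\mathcal T_{a+1}$ consist of all subgraphs of the graphs $X^{(m)}$ with $X\in\mathcal T_a$ and $m\ge1$. Thus $\mathcal T_1$ is the family of forests. The following properties hold by induction on $a$.

- $\mathcal T_a$ is closed under disjoint union and is contained in $\mathcal T_{a+1}$.
- Its graphs have treewidth at most $a$, and it contains $K_{a+1}$ and every $K_{a,n}$.
- For $a\ge1$, it is closed under adding a disjoint graph of $\mathcal T_{a-1}$ and joining any of the new vertices to one old vertex.

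The *rank* of a proper minor-closed family $\mathcal G$ is the largest $a\ge1$ with $\mathcal T_a\subseteq\mathcal G$, or $0$ if there is none. It is finite because $K_{a+1}\in\mathcal T_a$.

**Theorem 3.1.** *Let $\mathcal G$ be a proper minor-closed family of rank $a$, and let $0<\varepsilon\le1/2$. For every weighted $G\in\mathcal G$ and $r>0$, the problem $\mathrm{DE}_{G,r,1+\varepsilon}$ has sketches of size $O_{\mathcal G}(\varepsilon^{-a}\log^4(1/\varepsilon))$, and the referee need not know $G$. For $a=0$ the size is $O_{\mathcal G}(\log^2(1/\varepsilon))$. For $a\ge1$, there are an unweighted $G\in\mathcal G$ and an $r$ for which every one-way protocol uses $\Omega(\varepsilon^{-a}/a!)$ bits.*

The properties above give rank $t$ for treewidth at most $t$, and rank $h-2$ for $K_h$-minor-free graphs. Cones over forests are planar, so all graphs in $\mathcal T_2$ are planar. A fixed surface excludes some $K_{3,n}$, so its graphs have rank 2. Outerplanar graphs include all forests and exclude $K_{2,3}$, and graphs of bounded pathwidth exclude a tree. This gives the entries of Table 1.

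### 3.1 Lower Bound

We construct an unweighted graph $G(a,r)\in\mathcal T_a$ with *terminals* $x_v$, for $v\in\{0,1\}^N$, where $N=\binom{a+r}{a}$. For every nonempty string $w$ of length at most $N$, there will be a vertex $y_w$ and an integer $t_w\le r$ such that

$$d(x_v,y_w)=t_w\ \text{ if $w$ is a prefix of $v$},\qquad d(x_v,y_w)>t_w\ \text{ otherwise}.\tag{1}$$

If $a=0$ or $r=0$, take two terminals, adjacent exactly when $a\ge1$, and set $y_w=x_w$, $t_w=0$. Otherwise start with $G(a,r-1)$. For each of its terminals $x_u$, add a copy of $G(a-1,r)$ and join $x_u$ to all terminals of that copy. The terminal $x_v$ of this copy becomes the new terminal $x_{uv}$. The string lengths add up to $N$ by Pascal's identity. The graph lies in $\mathcal T_a$, and is connected if $a\ge1$.

We verify (1). If $|w|\le\binom{a+r-1}{a}$, keep the vertex $y_w$ of $G(a,r-1)$. Then $d(x_{uv},y_w)=1+d(x_u,y_w)$, so we increase $t_w$ by one. Otherwise write $w=uw'$, and take $y_{w'}$ and $t_{w'}$ from the copy attached to $x_u$. Paths inside this copy obey (1) by induction. Any other path from a terminal to $y_w$ last enters the copy at one of its terminals, so it has length at least $t_{w'}+1$.

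Now attach to each $y_w$ a pendant path of length $r-t_w$, and call its end $y'_w$. For $a\ge1$ the graph stays in $\mathcal T_a$. We have $d(x_v,y'_w)\le r$ exactly when $w$ is a prefix of $v$, so the points $y'_{w0}$ witness $L_{r,r}\ge N$. Take $r=\lceil1/\varepsilon\rceil-1$. Then $(1+\varepsilon)r<r+1$ and $N\ge\varepsilon^{-a}/a!$, and the lower bound follows from Theorem 2.1.

### 3.2 The Sketching Protocol

Fix an integer $q\ge2$. A *patch* in an unweighted graph $H$ is a connected set of at most $q$ vertices. Suppose each vertex is given a list of vertices. A patch $P$ is *served* if some vertex of $P$ appears in the list of every vertex of $P$.

A possibly random set $S\subseteq V(H)$ has *cost $c$ with error $\eta$* if it can be sampled together with lists of size at most $c$ so that, for every patch $P$,

$$\Pr[P\text{ meets }S\text{ and is not served}]\le\eta.$$

**Proposition 3.2.** *Let $H$ have treewidth less than $k$ and exclude a fixed graph of $\mathcal T_{a+1}$ as a minor. If $a=0$, then $V(H)$ has cost $O(k\log q)$ with error $0$. If $a\ge1$ and $0<\eta\le1/2$, then it has cost $O(q^{a-1}(q+k)\log^3(qk/\eta))$ with error $\eta$. The constants depend only on the excluded graph.*

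We prove this in Section 4. We also use two standard facts about $K_h$-minor-free graphs.

- [KPR93] For a weighted graph and $\Delta>0$, there is a random partition into clusters of $d$-diameter at most $\Delta$ that cuts each edge of length $\ell$ with probability $O_h(\ell/\Delta)$.
- [DHK05] For every $m\ge2$, the vertices can be split into $m$ classes so that deleting any one class leaves treewidth $O_h(m)$.

*Proof of the upper bound in Theorem 3.1.* **Clustering.** Scale so that $r=1$, and draw the random partition with $\Delta=\varepsilon/4$. Split each cluster into its connected components, which cuts no further edges. Contracting the clusters gives a graph $H\in\mathcal G$. Suppose $d(x,y)\le1$, and let $P$ be the set of clusters met by a fixed shortest $x$–$y$ path. By Markov's inequality, there is $q=O_{\mathcal G}(1/\varepsilon)$ such that $P$ is a patch with probability at least $19/20$.

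**Lists.** If $a=0$, then $\mathcal G$ excludes a forest and so has bounded treewidth [RS83]. If $a\ge1$, delete a uniformly random one of $20q$ classes given by [DHK05]. This leaves treewidth $O(q)$, and a patch survives with probability at least $19/20$. In both cases $\mathcal G$ excludes a member of $\mathcal T_{a+1}$, so we apply Proposition 3.2 with $\eta=1/20$. The lists have size $O(\log q)$ if $a=0$, and $O(q^a\log^3q)$ otherwise. Deleted clusters get empty lists.

**Sketches.** Fix a representative $z_C$ in each cluster $C$. For each $C$ in the list of the cluster of $x$, the sketch of $x$ contains an $O(\log q)$-bit hash of $C$, and the number $\min\{d(x,z_C),3\}$ rounded up to a multiple of $\Delta$. The referee accepts if the two sketches have entries with equal hashes whose numbers sum to at most $1+\varepsilon$.

With probability at least $19/20$, distinct clusters in the two lists have distinct hashes. Then a far pair is rejected, by the triangle inequality. For a close pair, $P$ is a served patch with probability at least $17/20$. In that case both lists contain a cluster that meets the shortest path, and its two numbers sum to at most $1+4\Delta=1+\varepsilon$. $\square$

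## 4 Constructing the Lists

A *model* of $X$ in $H$ consists of disjoint connected *branch sets* $B_v$, for $v\in V(X)$, with an edge between $B_u$ and $B_v$ whenever $uv\in E(X)$. Let $\mathcal F$ be a family of connected sets in $H$. Following [HLMR25], call a model *$\mathcal F$-rich* if each branch set contains a member of $\mathcal F$. We say that $(H,\mathcal F)$ is *$X$-free* if there is no such model. A vertex set is treated as a family of singletons. When we pass to an induced subgraph, we keep the members of $\mathcal F$ that it contains.

We prove the following stronger statement. Proposition 3.2 is the case $\mathcal F=V(H)$.

> $(*)_a$ If $H$ has treewidth less than $k$ and $(H,\mathcal F)$ is $X$-free for a fixed $X\in\mathcal T_{a+1}$, then some random set that always meets every member of $\mathcal F$ has the cost and error stated in Proposition 3.2.

Four rules follow directly from the definition of cost.

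- Cost bounds pass to subsets and to induced subgraphs.
- Components can be handled separately, so we may assume that $H$ is connected.
- If we remove $S$ from $H$ and then remove $S'$ from $H-S$, the costs and the errors add.
- A set that contains each vertex with probability at most $p$ has cost $0$ with error $qp$.

### 4.1 Cones, Layers and Forests

**Lemma 4.1.** *Let $H$ have treewidth less than $k$.*

*(i) If $\mathcal F$ has no $b+1$ disjoint members, then some $bk$ or fewer vertices meet all its members.*

*(ii) Every nonempty set $S$ has cost $k(1+\log|S|)$ with error $0$.*

*Proof.* Part (i) is from [RS86]. For (ii), there are at most $k$ vertices whose removal leaves at most $|S|/2$ vertices of $S$ in each component. Put them in every list, and recurse in the components that meet $S$. A patch is served by the first separator it meets. $\square$

**Lemma 4.2.** *It suffices to prove $(*)_a$ for cones over graphs in $\mathcal T_a$.*

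*Proof.* Suppose $(H,\mathcal F)$ is $X^{(m+1)}$-free, where $X\in\mathcal T_a$ has $n$ vertices and $m\ge1$. Let $Y$ be the disjoint union of $n+1$ copies of $X$. Let $\mathcal F^*$ consist of the connected sets that contain an $\mathcal F$-rich model of $Y^{(m)}$. We claim that $(H,\mathcal F^*)$ is $X^{(1)}$-free.

Otherwise, take an $\mathcal F^*$-rich model of the cone, and fix an edge of $H$ for each edge of the cone. Each non-root branch set $B$ contains at most $n$ ends of these edges. It also contains an $\mathcal F$-rich model of $Y^{(m)}$, which consists of $n+1$ models of $X^{(m)}$ sharing their root set. Treat the ends in turn. Take a shortest path inside $B$ from the end to the current model, and add it to the root set. If the path stops in a non-root branch set, absorb that entire model of $X^{(m)}$ into the root set too. The root set stays connected, and at least one model survives. The surviving models, over all $B$, together with the root set of the cone, form an $\mathcal F$-rich model of $X^{(m+1)}$. This proves the claim.

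Use the cone case to remove a set that meets every member of $\mathcal F^*$. Each remaining component is $Y^{(m)}$-free with respect to $\mathcal F$, and $Y\in\mathcal T_a$. By induction on $m$, a total of $m+1$ rounds of the cone case suffices. We divide the allowed error equally among them. $\square$

For a connected set $U$, let $\mathcal F[U]$ consist of the connected sets in $H-U$ that contain both a member of $\mathcal F$ and a vertex of $N(U)$. Let $X^+$ be $X$ with one isolated vertex added. Then

$$(H,\mathcal F)\text{ is }X^{(1)}\text{-free}\quad\Longrightarrow\quad(H-U,\mathcal F[U])\text{ is }X^+\text{-free}.\tag{2}$$

Indeed, merging $U$ with the branch set of the added vertex would give the root set of a rich cone.

**The layering process.** Let $H$ be connected, and start from a connected set $U_0$. While $U_i\ne V(H)$, choose a set $Y_i\subseteq V(H)\setminus U_i$ that meets every member of $\mathcal F[U_i]$. Let $A_i$ be the component of $H-Y_i$ containing $U_i$, and put

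$$S_i=N(A_i)\subseteq Y_i,\qquad U_{i+1}=A_i\cup S_i.$$

The set $U_{i+1}$ is connected and contains $N(U_i)$. We call $U_{i+1}\setminus U_i$ *layer $i$*. It contains $S_i$.

**Lemma 4.3.** *A connected set disjoint from $U_0$ meets an interval of layers $j_1,\dots,j_2$, and it meets $S_i$ for all $j_1\le i<j_2$. Every member of $\mathcal F$ disjoint from $U_0$ meets some $S_i$.*

*Proof.* Every edge leaving $U_{i+1}$ runs from $S_i$ to layer $i+1$, which gives the first statement. So a member of $\mathcal F$ that avoids $U_0$ and all the $S_i$ lies in a single set $A_i\setminus U_i$. The component of that set containing it is adjacent to $U_i$. This component belongs to $\mathcal F[U_i]$ and avoids $Y_i$, a contradiction. $\square$

**Lemma 4.4.** *Statement $(*)_0$ holds with a deterministic set $S$. Moreover, every component of $H-S$ has $O(k)$ neighbors.*

*Proof.* Both conclusions survive the constant number of rounds in Lemma 4.2, so consider a cone over an edgeless graph. Run the layering process from a single vertex $u$. By (2) and Lemma 4.1(i), we can take $|Y_i|=O(k)$. The set $S=\{u\}\cup\bigcup_iS_i$ meets every member of $\mathcal F$. A component of $H-S$ lies in a single layer $j$, and its neighbors lie in $S_{j-1}\cup S_j$, where $S_{-1}=\{u\}$.

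Put $u$ in every list. For each $0\le t\le\lceil\log q\rceil$, a vertex in layer $j$ also lists all of $S_i$ whenever $2^t$ divides $i$ and $|i-j|\le2^t$. The lists have size $O(k\log q)$.

Let $P$ be a patch that meets $S$ and avoids $u$. By Lemma 4.3, the set $I=\{i:P\cap S_i\ne\emptyset\}$ is an interval of at most $q$ integers. It contains every layer met by $P$, except possibly the last. Choose the largest $t\le\lceil\log q\rceil$ for which $I$ contains a multiple $i$ of $2^t$. Then $I\subseteq(i-2^t,i+2^t)$, so every vertex of $P$ lists $S_i$. $\square$

### 4.2 Cones over Forests

Using Lemma 4.4 in each layer would prove $(*)_1$ with cost about $qk$. We need about $q+k$. We first treat families of single vertices, where the treewidth plays no role. Throughout this subsection, $X$ is a fixed forest.

We use the following theorem of [HLMR24]. If $\Omega\subseteq V(H)$ and $(H,\Omega)$ is $X$-free, then some induced subgraph $J$ containing $\Omega$ has a path decomposition of width $O(|V(X)|)$ in which the neighborhood of each component of $H-V(J)$ lies in one bag.

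**Lemma 4.5.** *If $\Omega\subseteq V(H)$ and $(H,\Omega)$ is $X$-free, then $\Omega$ has cost $O(\log q)$ with error $0$.*

*Proof.* In the subgraph $J$ above, turn the neighborhood of each component of $H-V(J)$ into a clique. The resulting graph $J'$ has bounded pathwidth, so it excludes a fixed tree as a minor. By Lemma 4.4, lists of size $O(\log q)$ serve all its patches. Give each vertex of a component $C$ of $H-V(J)$ the union of the lists of the $O(1)$ vertices in $N(C)$.

If a patch $P$ meets $\Omega$, then $P\cap V(J)$ is a patch of $J'$. Every other vertex of $P$ inherits the list of some vertex in $P\cap V(J)$. So $P$ is served. $\square$

The next lemma is the main step. In a rooted forest, roots have depth 1, the height is the largest depth, and a leaf is a vertex without children.

**Lemma 4.6.** *Let $U$ be a connected set in $H$. Let $T$ be a rooted forest in $H-U$ whose roots lie in $N(U)$ and whose height is at most $c$, a power of two. Suppose that $(H,\mathrm{leaves}(T))$ is $X^{(1)}$-free. Then, for every integer $K\ge2$, the set $V(T)$ has cost $O(c\log(2c)\log K\log q)$ in $H-U$, with error $(c-1)q/K$.*

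*Proof.* We repeatedly remove from $T$ a set that is closed under taking ancestors, and add it to $U$. This preserves the hypotheses.

**A basic step.** Choose one root-to-leaf path in each of some trees of $T$. Contract each of these paths to a vertex in $H-U$. By (2), the contracted graph is $X^+$-free with respect to the contracted vertices. Apply Lemma 4.5, and then expand the contracted vertices in all lists. Each vertex of a path receives the list of its contracted vertex. The image of a patch under contraction is a patch, so the union of the paths has cost $O(c\log q)$ with error $0$.

One basic step settles the case $c=1$. For $c\ge2$, call the vertices of depth $c/2+1$ *middle* vertices. From each of them fix a *leg*, which is a path down to a leaf. The legs are disjoint. We remove $T$ in three stages.

**Stage 1.** Number the middle vertices in depth-first order. Select those whose number lies in a uniformly random residue class modulo $K$. The union $Z$ of their legs has cost $0$ with error $q/K$.

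Let $T'$ consist of the strict ancestors of the selected vertices. It has height at most $c/2$. Each leaf of $T'$ is adjacent to its own leg in $Z$. Adding these legs would turn a model in $H-Z$ that is rich for the leaves of $T'$ into a model in $H$ that is rich for the leaves of $T$. So the induction hypothesis applies to $T'$ in $H-Z$. Remove $Z$ and then $T'$.

**Stage 2.** In each remaining tree, the middle vertices are consecutive and none is selected. There are therefore fewer than $K$ of them. In each tree that has a middle vertex, follow a root-to-leaf path that always moves to a child whose subtree has the most middle vertices. Remove these paths by a basic step. This at least halves the largest number of middle vertices in a tree. After $O(\log K)$ such steps, none remain.

**Stage 3.** Every remaining tree lies entirely above or entirely below the middle depth, so it has height at most $c/2$. Apply the induction hypothesis to the remaining forest.

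The cost $f$ and error $e$ satisfy

$$f(c)\le2f(c/2)+O(c\log K\log q),\qquad e(c)\le2e(c/2)+q/K,$$

with $f(1)=O(\log q)$ and $e(1)=0$. The lemma follows. $\square$

**Lemma 4.7.** *Let $H$ be connected and $\emptyset\ne\Omega\subseteq V(H)$. If $(H,\Omega)$ is $X^{(1)}$-free, then some connected set containing $\Omega$ has cost $O(q\log^3(q/\eta))$ with error $\eta$.*

*Proof.* Take a breadth-first search tree from a vertex $u$, and let $T$ be the union of its paths from $u$ to $\Omega$. Put $u$ in every list. For $j\ge0$, let $U_j$ be the ball of radius $jq$ about $u$, and let $H_j$ be the subgraph induced by the ball of radius $(j+2)q$. Let $T_j$ be the part of $T$ in $H_j-U_j$.

Each leaf of $T_j$ either lies in $\Omega$ or continues down $T$ to $\Omega$ outside $H_j$, and these continuations are disjoint. So $(H_j,\mathrm{leaves}(T_j))$ is $X^{(1)}$-free. Apply Lemma 4.6 with $2q\le c<4q$ and $K=\lceil4q^2/\eta\rceil$, and take the union of the lists over $j$. Each vertex belongs to at most two of the graphs $H_j-U_j$, and each patch avoiding $u$ lies within one of them. So $V(T)$ has the claimed cost. $\square$

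**Lemma 4.8.** *Statement $(*)_1$ holds.*

*Proof.* By Lemma 4.2, assume that $H$ is connected and $(H,\mathcal F)$ is $X^{(1)}$-free. Put $K=\lceil2q/\eta\rceil$. A *bundle* is a connected set that contains $K$ disjoint members of $\mathcal F$. If there is no bundle, Lemma 4.1 gives the result. Otherwise let $\mathcal Q$ be a largest family of disjoint bundles.

In each bundle of $\mathcal Q$, fix $K$ disjoint members and select one of them uniformly. The union $Z$ of the selected members has cost $0$ with error $\eta/2$. Contract each selected member to a vertex, and let $\Omega$ be the set of these vertices. The contracted graph is $X^{(1)}$-free with respect to $\Omega$, and it contains $H-Z$ as an induced subgraph. Apply Lemma 4.7 with error $\eta/2$, and undo the contractions. We obtain a connected set $U\supseteq Z$ of cost $O(q\log^3(q/\eta))$ with error $\eta$. It meets every bundle of $\mathcal Q$.

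By (2) and Lemma 4.4, there is a set $Y$ of cost $O(k\log q)$ in $H-U$ that meets every member of $\mathcal F[U]$. Each component $C$ of $H-U-Y$ has at most $b=O(k)$ neighbors in $Y$.

Suppose $C$ contains a member of $\mathcal F$. Then $C$ is not adjacent to $U$, so $|N(C)|\le b$ in $H$. A bundle of $\mathcal Q$ that meets $C$ also meets $U$, and hence meets $N(C)$. So at most $b$ bundles of $\mathcal Q$ meet $C$. Since $\mathcal Q$ is largest, $C$ contains no $b+1$ disjoint bundles.

By Lemma 4.1(i), at most $bk$ vertices meet all bundles in $C$. In each component left after removing them, at most $Kk$ vertices meet all members of $\mathcal F$. By Lemma 4.1(ii), these two removals cost $O(k\log(kK))$ with error $0$. The total cost is $O((q+k)\log^3(qk/\eta))$. $\square$

### 4.3 Higher Ranks

*Proof of $(*)_a$ for $a\ge2$.* We use induction on $a$. By Lemma 4.2, assume that $H$ is connected and $(H,\mathcal F)$ is $X^{(1)}$-free, where $X\in\mathcal T_a$. Fix a vertex $u$ and put it in every list. Let $B=\lceil2q/\eta\rceil$. Let $Z$ consist of the vertices whose distance from $u$ lies in a uniformly random residue class modulo $B$. It has cost $0$ with error $\eta/2$.

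The vertices outside $Z\cup\{u\}$ form *bands*, each spanning fewer than $B$ consecutive distances from $u$. For a band with distances $t+1,\dots,t'$, run the layering process in the ball of radius $t'$, starting from the ball of radius $t$. It ends within $B$ rounds. By (2), and since $X^+\in\mathcal T_a$, we may choose each $Y_i$ by $(*)_{a-1}$ with error $\eta/(2B)$. A vertex in layer $j$ keeps its lists from the rounds $i$ with $j-q<i\le j$. This multiplies the cost by $q$. The smaller error changes the logarithm by only a constant factor.

Let $S$ consist of $u$, $Z$ and all the sets $S_i$ of all bands. By Lemma 4.3, it meets every member of $\mathcal F$.

Let $P$ be a patch that avoids $Z\cup\{u\}$, so that it lies in one band. Suppose it meets $S$, and let $i$ be its first layer. By Lemma 4.3, $P$ meets $S_i\subseteq Y_i$. It is also disjoint from $U_i$, and all its vertices keep their lists from round $i$. So $P$ is served unless some round fails on it, meaning that $P$ lies in that round's graph, meets $Y_i$, and is not served by that round's lists. Conditioned on the earlier choices, each round fails on $P$ with probability at most $\eta/(2B)$. A union bound over the rounds of its band gives total error at most $\eta$. $\square$

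This proves Proposition 3.2 and completes the proof of Theorem 3.1.

## 5 Two-Way Protocols

**Theorem 5.1.** *For every weighted $K_h$-minor-free graph $G$, $h\ge3$, every $r>0$ and every $0<\varepsilon\le1/2$, the two-way complexity of $\mathrm{DE}_{G,r,1+\varepsilon}$ is $O_h(\log(1/\varepsilon))$. In a proper minor-closed family of rank $a\ge1$, the worst case is at least $a\log(1/\varepsilon)-O_a(1)$.*

We use the fact that $K_h$-minor-free graphs are fractionally treedepth-fragile at a polynomial rate ([HLMR26]; see [DS20] for planar graphs and bounded treewidth). That is, for every $m\ge2$ there is a random vertex set, containing each vertex with probability at most $1/m$, with the following property. The other vertices can be arranged in a rooted forest of height $m^{O_h(1)}$ so that every edge between them joins a vertex to one of its ancestors.

*Proof of Theorem 5.1.* **Protocol.** Scale so that $r=1$, and form $H$, $q$ and $\Delta$ as in Section 3.2. Apply the fact above to $H$ with $m=20q$. The players reject if either of their clusters is deleted.

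Otherwise they find the longest common prefix of their two paths from a root. Equality of two prefixes can be tested with $O(1)$ bits and constant error. So noisy binary search [FRPU94] finds this prefix with $O_h(\log q)$ bits and error $1/20$. Both players now know their common ancestors.

Alice describes her distances to the representatives of these ancestors, truncated at 3 and rounded up to multiples of $\Delta$. By Lemma 2.3, this takes $O_h(\log q)$ bits in total. Bob accepts if one of these numbers, plus his own distance to the same representative, is at most $1+\varepsilon$.

If the search succeeds, a far pair is rejected. For a close pair, with probability at least $18/20$ no cluster on the shortest path is deleted. These clusters form a connected set, so one of them is an ancestor of all the others. Its sum is at most $1+3\Delta$, and Bob accepts if the search succeeds.

**Lower bound.** A two-way protocol with $c$ bits gives a one-way protocol with $O(2^c)$ bits: given the coins, Alice sends her action at every node of the protocol tree. Now apply Theorem 3.1. $\square$

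## References

[AK08] A. Andoni and R. Krauthgamer. Distance estimation protocols for general metrics. Manuscript, 2008.

[AKR18] A. Andoni, R. Krauthgamer, and I. Razenshteyn. Sketching and embedding are equivalent for norms. *SIAM J. Comput.*, 2018.

[BP24] R. Bourneuf and M. Pilipczuk. Bounding $\varepsilon$-scatter dimension via metric sparsity. arXiv:2410.10191.

[BT15] N. Bousquet and S. Thomassé. VC-dimension and Erdős–Pósa property. *Discrete Math.*, 2015.

[CCL+23] H.-C. Chang, J. Conroy, H. Le, L. Milenković, S. Solomon, and C. Than. Covering planar metrics (and beyond): $O(1)$ trees suffice. *FOCS*, 2023.

[CCL+24] H.-C. Chang, J. Conroy, H. Le, L. Milenković, S. Solomon, and C. Than. Shortcut partitions in minor-free graphs: Steiner point removal, distance oracles, tree covers, and more. *SODA*, 2024.

[CEV07] V. Chepoi, B. Estellon, and Y. Vaxès. Covering planar graphs with a fixed number of balls. *Discrete Comput. Geom.*, 2007.

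[DHK05] E. Demaine, M. Hajiaghayi, and K. Kawarabayashi. Algorithmic graph minor theory: decomposition, approximation, and coloring. *FOCS*, 2005.

[DS20] Z. Dvořák and J.-S. Sereni. On fractional fragility rates of graph classes. *Electron. J. Combin.*, 2020.

[EHK22] L. Esperet, N. Harms, and A. Kupavskii. Sketching distances in monotone graph classes. arXiv:2202.09253.

[Fil24] A. Filtser. On sparse covers of minor free graphs, low dimensional metric embeddings, and other applications. arXiv:2401.14060.

[FRPU94] U. Feige, P. Raghavan, D. Peleg, and E. Upfal. Computing with noisy information. *SIAM J. Comput.*, 1994.

[FX15] V. Feldman and D. Xiao. Sample complexity bounds on differentially private learning via communication complexity. *SIAM J. Comput.*, 2015.

[GKR+18] M. Grohe, S. Kreutzer, R. Rabinovich, S. Siebertz, and K. Stavropoulos. Coloring and covering nowhere dense graphs. *SIAM J. Discrete Math.*, 2018.

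[HLMR24] J. Hodor, H. La, P. Micek, and C. Rambaud. Quickly excluding an apex-forest. Preprint, 2024.

[HLMR25] J. Hodor, H. La, P. Micek, and C. Rambaud. Weak coloring numbers of minor-closed graph classes. *SODA*, 2025.

[HLMR26] J. Hodor, H. La, P. Micek, and C. Rambaud. Centered colorings and weak coloring numbers in minor-closed graph classes. arXiv:2603.13097.

[HOQ+17] J. van den Heuvel, P. Ossona de Mendez, D. Quiroz, R. Rabinovich, and S. Siebertz. On the generalised colouring numbers of graphs that exclude a fixed minor. *European J. Combin.*, 2017.

[KN19] S. Khot and A. Naor. The Andoni–Krauthgamer–Razenshteyn characterization of sketchable norms fails for sketchable metrics. *SODA*, 2019.

[KOR00] E. Kushilevitz, R. Ostrovsky, and Y. Rabani. Efficient search for approximate nearest neighbor in high dimensional spaces. *SIAM J. Comput.*, 2000.

[KPR93] P. Klein, S. Plotkin, and S. Rao. Excluded minors, network decomposition, and multicommodity flow. *STOC*, 1993.

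[Lit88] N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 1988.

[LW24] H. Le and C. Wulff-Nilsen. VC set systems in minor-free (di)graphs and applications. *SODA*, 2024.

[McG06] A. McGregor. Open problems in data streams and related topics. *IITK Workshop on Algorithms for Data Streams*, 2006.

[RS83] N. Robertson and P. Seymour. Graph minors. I. Excluding a forest. *J. Combin. Theory Ser. B*, 1983.

[RS86] N. Robertson and P. Seymour. Graph minors. V. Excluding a planar graph. *J. Combin. Theory Ser. B*, 1986.

[Sok21] M. Sokołowski. Bounds on half graph orders in powers of sparse graphs. Preprint, 2021.

[Woo04] D. Woodruff. Optimal space lower bounds for all frequency moments. *SODA*, 2004.

[Zha11] S. Zhang. On the power of lower bound methods for one-way quantum communication complexity. *ICALP*, 2011.

## A Open Problems and Discussion

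1. *What determines the sketching complexity of an individual minor-free metric?* Theorem 3.1 treats sketching only in the worst case over a family. The protocol of Theorem 2.1 relies on Bob's position in the graph to decode Alice's message, and a referee does not have this information.

2. *What are the correct logarithmic factors?* For planar graphs, our sketching bounds are $\Omega(\varepsilon^{-2})$ and $O(\varepsilon^{-2}\log^4(1/\varepsilon))$.

3. *Can the protocol of Theorem 2.1 be made computationally efficient?* Both players evaluate Littlestone dimensions, and we make no claim about their running time.
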